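\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\xx}{{\bf x}}
\newcommand{\yy}{{\bf y}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\XX}{{\mathbb X}}
\newcommand{\1}{{\bf 1}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{algo}{Algorithm}

\begin{document}

\begin{center}
{\LARGE Simulating at the current parameter: the limits of Shadow-type algorithms for exponential families}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\footnotesize \noindent ABSTRACT:
The ABC Shadow algorithm simulates an auxiliary pattern at the current parameter and then uses it to move the parameter. We study all time-homogeneous Markov chains of this form, with $m$ patterns per iteration and an arbitrary update. The model is a minimal exponential family with a uniform prior on a box. The chain must have total variation bias at most $\epsilon$ under every small bounded parameter-free perturbation of the energy. We prove that its mixing time is at least $c\,Q(\epsilon^{c/m})/\log(m+1)$, where $Q$ is the upper quantile function of the norm of the sufficient statistic. In particular, no such chain is exact and uniformly ergodic when the statistic is unbounded. If the statistic is non-negative and the box is interior to the natural parameter space, a new algorithm attains the bound, up to model-dependent constants in front and in the exponent. For the Strauss model on such a box, the optimal mixing time is of order $1+\log(1/\epsilon)/[m\log(m+1)]$. The exchange algorithm, which simulates at the proposed parameter instead, has no bias and a bounded mixing time.}
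\end{quote}

\section{Introduction}

Suppose that a spatial pattern $\yy$, such as a map of trees or of galaxies, is modelled by a Gibbs process with density
\begin{equation}
p(\xx|\theta)=\frac{\exp\langle\theta,t(\xx)\rangle}{Z(\theta)}
\label{model}
\end{equation}
with respect to a probability measure $\mu$ on a configuration space $\Omega$. Here $t:\Omega\to\RR^d$ is the sufficient statistic. Under a uniform prior on a box $\Theta$, the posterior law is
\begin{equation*}
\pi(d\theta)\propto\frac{\exp\langle\theta,t(\yy)\rangle}{Z(\theta)}\,\1_\Theta(\theta)\,d\theta .
\end{equation*}
The function $Z$ is usually unavailable, and posterior samplers make up for this by simulating auxiliary patterns from~\eqref{model}.

The exact samplers of~\cite{Moll06,Murr06} first propose a parameter and then simulate a pattern there. The ABC Shadow algorithm of Stoica, Philippe, Gregori and Mateu~\cite{Stoi17} reverses the order. It simulates a pattern at the current parameter and re-uses it for many cheap parameter moves. The guarantee in~\cite{Stoi17}, which is also the basis of the annealing procedure of~\cite{Stoi19}, is that these moves stay close to those of an ideal chain over a fixed horizon as the step size tends to zero. Accuracy is thus bought with slow mixing. One may ask whether a better update, or a few more patterns, would remove this compromise.

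This paper shows that they would not, and finds the best compromise available. We allow any update based on the current parameter and on $m$ patterns simulated there. We only require that, like ABC Shadow, it remain the same when a small parameter-free term is added to the energy. Let $\tau^*(m,\epsilon)$ be the best mixing time compatible with a bias at most $\epsilon$ for all these perturbed models. Let $Q(p)$ be the level that $|t|$ exceeds with probability $p$. We prove
\begin{equation}
c\left(1+\frac{Q(\epsilon^{c/m})}{\log(m+1)}\right)\le\tau^*(m,\epsilon)\le C\left(1+\frac{Q(\epsilon^{C/m})}{\log(m+1)}\right),
\label{main}
\end{equation}
with constants independent of $m$ and $\epsilon$. The lower bound holds for every minimal exponential family. The upper bound needs $t\ge0$ and $Z$ finite near $\Theta$. For the usual point processes $t$ is unbounded, so the mixing time must diverge as $\epsilon\to0$, whatever the fixed value of $m$.

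Since $t(\yy)-t(\xx)$ is an unbiased estimate of the posterior score, the closest earlier work concerns noisy and stochastic gradient samplers. Bias bounds for particular schemes are given in~\cite{Alqu16,Paul26}. Chen, Chewi, Daskalakis and Rakhlin~\cite{Chen26} obtain polylogarithmic complexity from light-tailed stochastic gradients, together with a lower bound governed by the tails of an adversarial oracle. For sub-exponential noise, their bound is of order $\log(1/\epsilon)$ queries for one $\epsilon$-accurate draw. An exact chain with bounded mixing time would be consistent with that bound, so it does not decide our question. Lower bounds for chains that subsample the data are proved in~\cite{John20}, where one algorithm must also serve a family of targets, and in~\cite{Zhan20} for exact minibatch Metropolis--Hastings. Jacob and Thiery~\cite{Jaco15} show that unbounded inputs obstruct the construction of non-negative unbiased estimators. This closes one route to exactness, but does not concern arbitrary transition kernels. To our knowledge, neither side of~\eqref{main} was known.

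Section~2 defines the class of algorithms. Section~3 states the lower bound and describes the matching algorithm. Section~4 computes the optimal rates for the Strauss and area-interaction models, and Section~5 concludes. All proofs of the results of Section~3 are in the Appendix.

\section{Sampling posterior distributions}

\subsection{Models and notation}

The following assumptions hold throughout. The box $\Theta=\prod_{i=1}^d[a_i,b_i]$ has non-empty interior and $Z$ is finite on $\Theta$. The family is minimal, that is, $t$ is not $\mu$-almost surely confined to an affine hyperplane.

We write $\PP_\theta$ and $\EE_\theta$ for the law~\eqref{model} and its expectation, and use the same symbols for independent copies. After translating $\theta$ and changing the reference measure, the centre of $\Theta$ is $0$ and $\mu=\PP_0$. Then $|t|$ has an exponential moment under $\mu$. Put
\begin{equation*}
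Q(p)=\inf\{L\ge0:\ \mu(|t|>L)\le p\},\qquad 0\le p\le1 .
\end{equation*}
We say that $t$ is unbounded if $Q(0)=\infty$.

Fix $\eta\in(0,1/4]$, as small as desired. A {\it perturbation} is a measurable function $\varphi:\Omega\to[-\eta,\eta]$. The perturbed model and its posterior are
\begin{equation}
\PP^\varphi_\theta(d\xx)=\frac{1+\varphi(\xx)}{1+\EE_\theta\varphi}\,\PP_\theta(d\xx),
\qquad
\pi_\varphi(d\theta)\propto\frac{\pi(d\theta)}{1+\EE_\theta\varphi}.
\label{perturbed}
\end{equation}
A perturbation changes the normalising constant, but not the ratio of the unnormalised densities at two parameter values.

For a signed measure $\sigma$, let $\|\sigma\|=\sup_{0\le g\le1}|\sigma(g)|$. The mixing time of a Markov kernel $P$ on $\Theta$ is
\begin{equation*}
\tau(P)=\inf\Big\{j\ge1:\ \sup_{\theta,\theta'}\|P^j(\theta,\cdot)-P^j(\theta',\cdot)\|\le1/2\Big\}.
\end{equation*}
The positive constants $c,C$ may change from line to line. They depend only on the model, $\Theta$, $\yy$ and $\eta$. The symbol $\asymp$ denotes equality up to such constants.

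\subsection{Simulation at the proposed parameter: the exchange algorithm}

From the state $\theta$, draw $\psi$ uniformly in $\Theta$, simulate $\xx$ at $\psi$, and accept $\psi$ with probability
\begin{equation}
\min\{1,\exp\langle\psi-\theta,t(\yy)-t(\xx)\rangle\}.
\label{accept}
\end{equation}
This algorithm~\cite{Murr06} does not involve $\varphi$, and it leaves $\pi_\varphi$ invariant when $\xx\sim\PP^\varphi_\psi$. For a large fixed $R$, the event $|t(\xx)|\le R$ has probability at least $c$, and on this event~\eqref{accept} is at least $c$. By Doeblin's condition, the mixing time is bounded uniformly in $\varphi$.

\subsection{Simulation at the current parameter: shadow rules}

An iteration of ABC Shadow simulates $\xx$ at the current state. Keeping $\xx$ fixed, it then makes $n$ steps with proposals uniform in a ball of diameter $\Delta$. Each proposal that lies in $\Theta$ is accepted with probability~\eqref{accept}. We keep only the outline of this procedure.

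A {\it shadow rule of order $m$} is any Markov kernel $K$ from $\Theta\times\Omega^m$ to $\Theta$. For each perturbation it generates the chain
\begin{equation*}
P_\varphi(\theta,\cdot)=\EE^\varphi_\theta\,K(\theta,\XX_1,\dots,\XX_m;\cdot),
\end{equation*}
where the $\XX_j$ are independent with law $\PP^\varphi_\theta$. ABC Shadow is a rule of order one for every $n$ and $\Delta$. The noisy Langevin algorithm of~\cite{Alqu16}, with $m$ draws and confined to $\Theta$, is a rule of order $m$.

The kernel $K$ may depend on $\yy$, $t$, $\mu$ and $\Theta$, but not on $\varphi$. Some restriction of this kind is necessary, since a kernel designed for a single model could ignore the patterns and return a draw from $\pi$. Define
\begin{equation*}
{\rm bias}(K)=\sup_{\varphi,\theta}\ \limsup_{j\to\infty}\|P_\varphi^j(\theta,\cdot)-\pi_\varphi\|,
\qquad
\tau^*(m,\epsilon)=\inf_K\ \sup_\varphi\tau(P_\varphi),
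\end{equation*}
where the infimum is over rules of order $m$ with ${\rm bias}(K)\le\epsilon$.

\section{Optimal shadow rules}

\subsection{Lower bound}

\begin{thm}
\label{lower}
Under the assumptions of Section~2.1, the following hold for all $m\ge1$.
\begin{enumerate}
\item[(i)] For every $\epsilon\in[0,1)$, every shadow rule of order $m$ with bias at most $\epsilon$ satisfies
\begin{equation*}
\tau(P_0)\ge c\,\frac{Q(\epsilon^{c/m})}{\log(m+1)} .
\end{equation*}
\item[(ii)] Suppose that $t$ is unbounded and that a rule of order $m$ satisfies $\pi_\varphi P_\varphi=\pi_\varphi$ for all perturbations. Then there is a unit vector $\nu$ such that $\langle\nu,\theta_j\rangle=\langle\nu,\theta_0\rangle$ almost surely for all $j$, along the chain $P_0$ started from $\pi$.
\end{enumerate}
\end{thm}

No reversibility, smoothness or locality is assumed of $K$. ABC Shadow conserves no linear function of $\theta$. So when $t$ is unbounded, part~(ii) shows that each of its tunings fails to preserve the posterior for some arbitrarily small perturbation.

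Both parts follow from one inequality. Write $\ell_z(\theta)=\langle z,\theta\rangle$ and $H_m=1+\frac12+\dots+\frac1m$. For $z\in\ZZ^d$, let $q_z=\mu(t\in z+[0,1)^d)$.

\begin{prop}
\label{key}
There is a constant $\kappa\in(0,1]$ with the following property. Let $\epsilon\in[0,1)$, and let a rule of order $m$ satisfy $\|\pi_\varphi P_\varphi-\pi_\varphi\|\le2\epsilon$ for all perturbations. Then, whenever $q_z>0$,
\begin{equation}
\|(\ell_z\pi)P_0-\ell_z\pi\|\le H_m+C+\epsilon^\kappa\,(Cq_z^{-C})^m .
\label{keyineq}
\end{equation}
\end{prop}

The idea is the following. Let $B$ be the event that defines $q_z$. Perturbing the model on $B$ multiplies the posterior by $1/(1+\zeta\,\PP_\theta(B))$, for a small number $\zeta$. By analytic continuation, approximate invariance of such posteriors gives information on the signed measure $\log\PP_\theta(B)\,\pi(d\theta)$: one iteration moves it by at most $H_m$, plus the error of the continuation. But $\log\PP_\theta(B)$ has slope about $z$, which is large when $B$ is a rare event.

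Theorem~\ref{lower} also covers chains that carry an extra variable, such as a velocity, whose target law given $\theta$ does not depend on $\varphi$. Bias, invariance and mixing time then refer to the joint state. The only change in the proof is to average the function $h$ of the Appendix over this variable.

\subsection{A matching algorithm}

In this subsection the coordinates of $t$ are non-negative. The algorithm has two ingredients. The first is a move that is exact for the model truncated to $\{|t|\le L\}$. The second is a holding probability that almost cancels the effect of the truncation.

Exact continuous-time samplers driven by bounded gradient estimates are known~\cite{Bier19}. Our move is closer to the left-or-right chains on an interval of~\cite{McKi16}, whose stationary laws are explicit. It also uses products of independent unbiased factors, a device familiar from Bernoulli factories (see~\cite{Chen26} and the references there).

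Let $k=\lceil m/2\rceil$. Take $\delta_0>0$ with $\delta_0\le b_i-a_i$ and $\delta_0(t_i(\yy)+1)\le1$ for all $i$. For $L\ge1/\delta_0$, set
\begin{equation}
\delta=\min\{\delta_0,\ L^{-1}\log\max(k,2)\}.
\label{delta}
\end{equation}
Let $T_1,\dots,T_k\in[0,L]$ and $u\in[0,\delta]$. If $k=1$, define
\begin{equation*}
\hat s=e^{-Lu},\qquad\hat s_+=(L-T_1)e^{-Lu},\qquad\hat s_-=T_1e^{-Lu}.
\end{equation*}
If $k\ge2$, put $\rho_j=e^{uT_j}\in[1,k]$ and $g_j=(k-\rho_j)/(k-1)\in[0,1]$, and define
\begin{align*}
\hat s&=\frac1k\sum_j\prod_{l\ne j}g_l,\\
\hat s_+&=\frac1{k(k-1)}\sum_{j\ne j'}T_j(\rho_{j'}-g_{j'})\prod_{l\ne j,j'}g_l,\\
\hat s_-&=\frac1{k(k-1)}\sum_{j\ne j'}\Big[T_jg_{j'}+\tfrac12(T_j-T_{j'})(\rho_j-\rho_{j'})\Big]\prod_{l\ne j,j'}g_l ,
\end{align*}
where the last two sums run over ordered pairs. All these quantities are non-negative. The factors $g_j$ stay non-negative up to $u=(\log k)/L$, and this is the source of the gain $\log(m+1)$.

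Now fix a coordinate $i$ and drop its index, so that $\theta\in[a,b]$ and $y=t_i(\yy)$. Put
\begin{equation*}
\chi(\theta)=\min\Big\{1,\frac{\theta-a}{\delta}\Big\},\qquad G(\theta,u)=\chi(\theta)\Big(1-\frac u\delta\Big),\qquad V(\theta)=\chi(\theta)e^{(y+1)\theta},
\end{equation*}
\begin{equation*}
\hat U(u)=(\partial_\theta G-\partial_uG+yG)\,\hat s+G\,\hat s_+,\qquad\hat D=\int_0^\delta G\,(\hat s+\hat s_-)\,du .
\end{equation*}
Derivatives of $\chi$ are taken from the right. To {\it fall from} $\theta>a$ means to draw a point of $[a,\theta]$ with distribution function $V(\cdot)/V(\theta)$.

\begin{algo}
\label{algo}
Fix $m$, $\delta_0$ and $L$. One iteration consists of the following steps.
\begin{enumerate}
\item Simulate $m$ patterns at the current parameter. Retain those with $|t|\le L$, and let $N$ be their number.
\item Go on with probability $\1\{N\ge k\}\,\frac{m+1}{2(N+1)}$. Otherwise keep the current parameter and end the iteration.
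\item Choose a coordinate $i$ uniformly. Let $T_1,\dots,T_k$ be the values of $t_i$ on the first $k$ retained patterns. Update the value $\theta$ of this coordinate as follows:
\begin{itemize}
\item with probability $\hat U(u)\,du/3$, move to $\theta+u$, and if $\theta+u>b$, fall from $b$ instead;
\item with probability $\hat D/3$, fall from $\theta$;
\item with the remaining probability, stay at $\theta$.
\end{itemize}
\end{enumerate}
\end{algo}

Write $v(\theta)=\PP^\varphi_\theta(|t|\le L)$. The posterior of the truncated model is proportional to $\pi_\varphi/v$.

\begin{prop}
\label{exact}
Assume $t\ge0$ and $\mu(|t|\le L)>0$. The probabilities in Step~3 are well defined. For every perturbation, Step~3 applied to $k$ independent draws from $\PP^\varphi_\theta(\,\cdot\mid|t|\le L)$ leaves $\pi_\varphi/v$ invariant.
\end{prop}

\begin{thm}
\label{upper}
Assume that $t\ge0$ and that $Z$ is finite on a neighbourhood of $\Theta$. For all $m\ge1$ and $\epsilon\in(0,1)$, the parameters $\delta_0$ and $L$ can be chosen so that Algorithm~\ref{algo} has bias at most $\epsilon$ and
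\begin{equation*}
\sup_\varphi\tau(P_\varphi)\le C\left(1+\frac{Q(\epsilon^{C/m})}{\log(m+1)}\right).
\end{equation*}
If $t$ is bounded, the same holds with $\epsilon=0$.
\end{thm}

Since $\tau\ge1$, Theorems~\ref{lower} and~\ref{upper} give~\eqref{main}.

\section{Applications}

In this section $\lambda=\log(1/\epsilon)$. The point processes live on a bounded planar window of positive area, and the range $r>0$ is known.

\subsection{Strauss model}

The statistic of the Strauss model~\cite{Stra75} consists of the number of points and the number of pairs closer than $r$. The parameters are $(\log\beta,\log\gamma)$ with $\gamma\le1$, so $\gamma<1$ at the centre of $\Theta$. The values $(0,0)$, $(1,0)$ and $(2,1)$ of $t$ have positive probability, so the family is minimal.

The exponential moment gives $Q(p)\le C\log(2/p)$. Conversely, fix a subset of the window with positive area and diameter less than $r$. The event that the pattern consists of $j\ge1$ points, all in this subset, has probability at least $c^j\gamma^{j(j-1)/2}/j!\ge e^{-Cj^2}$. On this event there are $j(j-1)/2$ close pairs. Hence $1+Q(p)\asymp1+\log(1/p)$, and~\eqref{main} gives the following.

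\begin{cor}
For the Strauss model with $\gamma<1$ throughout $\Theta$, uniformly in $m\ge1$ and $\epsilon\in(0,1)$,
\begin{equation*}
\tau^*(m,\epsilon)\asymp1+\frac{\lambda}{m\log(m+1)} .
\end{equation*}
The lower bound also holds when $\Theta$ reaches $\gamma=1$, as does the prior used in~\cite{Stoi17}.
\end{cor}

The number of patterns simulated per mixing time is $m\tau^*\asymp m+\lambda/\log(m+1)$. As $\epsilon\to0$, it is of order $\lambda$ for $m=1$. Its minimum over $m$ is of order $\lambda/\log\lambda$, which is reached at $m=\lceil\sqrt\lambda\,\rceil$.

\subsection{Area-interaction model}

Up to sign and scale, the statistic of the area-interaction model~\cite{Badd95} consists of the number of points and the area of the union of the discs of radius $r$ around them. Patterns with no point, one point and two overlapping discs show that the family is minimal. The area is bounded, so $Z$ is finite everywhere, and $\mu$ has a density bounded above and below with respect to a Poisson process. Poisson tails give $1+Q(e^{-x})\asymp1+x/\log(2+x)$ for $x\ge0$.

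\begin{cor}
For the area-interaction model on any box, uniformly in $m\ge1$ and $\epsilon\in(0,1)$,
\begin{equation*}
\tau^*(m,\epsilon)\asymp1+\frac{\lambda}{m\,\log(m+1)\,\log(2+\lambda/m)} .
\end{equation*}
\end{cor}

Here the minimum of $m\tau^*$ is of order $\lambda/(\log\lambda)^2$, again reached at $m=\lceil\sqrt\lambda\,\rceil$.

\subsection{Bounded statistics}

For Ising, Potts and exponential random graph models on a finite graph, $t$ is bounded. Adding a constant to $t$ makes it non-negative and does not change the model. Theorem~\ref{upper} then provides a rule of order one that is exact and uniformly ergodic. The obstruction found for point processes therefore comes from the unboundedness of their statistics.

\section{Conclusion and perspectives}

For unbounded statistics, the compromise between accuracy and mixing in ABC Shadow is forced by the place where the auxiliary pattern is simulated. No update removes it, although the exchange algorithm does so with one pattern simulated elsewhere. Under the assumptions of Theorem~\ref{upper}, the unavoidable loss is at most logarithmic in $1/\epsilon$.

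The lower bound is a local minimax statement: it does not say which of the nearby models carries the bias. It concerns time-homogeneous rules with a fixed number of patterns, and so does not cover annealing schedules. We have not tracked the dependence of the constants on the dimension or the window, and we make no claim about the practical speed of Algorithm~\ref{algo}. The optimal order for a Strauss prior that reaches $\gamma=1$ remains open.

\section*{Appendix: proofs}

We use two standard facts. Markov kernels do not increase $\|\cdot\|$. If $\sigma$ has total mass zero, then $\|\sigma P^{\tau(P)}\|\le\|\sigma\|/2$.

\subsection*{Proof of Proposition~\ref{key}}

It suffices to treat $\epsilon>0$. Fix a measurable $g:\Theta\to[0,1]$ and put
\begin{equation*}
h(\theta,\xx_1,\dots,\xx_m)=\int g(\psi)K(\theta,\xx_1,\dots,\xx_m;d\psi)-g(\theta).
\end{equation*}
Then $|h|\le1$, and for fixed $\theta$ the values of $h$ lie in an interval of length one. We must bound $|\int\ell_z\,\EE_\theta h\,d\pi|$. Let $B=\{t\in z+[0,1)^d\}$ and $q=q_z$. No constant below depends on $m$, $\epsilon$, $K$, $g$ or $z$.

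\paragraph{Step 1: a linear functional.}
Choose $R\ge1$ such that the family restricted to $A=\{|t|\le R\}$ is still minimal. Let $Z_A(\theta)=\int_Ae^{\langle\theta,t\rangle}d\mu$ and $M=\nabla\log Z_A$. The differential of $M$ is a positive definite covariance matrix. Hence $M$ is a real-analytic diffeomorphism from $\RR^d$ onto an open set.

Let $d'=d+2$ and
\begin{equation*}
\Phi=(\1_B,\ \1_A,\ R^{-1}t\,\1_A)\in[-1,1]^{d'},\qquad w(\theta)=\EE_\theta\Phi .
\end{equation*}
Points of $\RR^{d'}$ are written $w=(w_0,w_1,w')$. The convex function $Z$ is bounded on the box, so $p_A=\inf_\Theta\PP_\theta(A)$ is positive. All the points $w(\theta)$ belong to the compact set
\begin{equation*}
E=[0,1]\times\{(w_1,\ w_1M(\theta)/R):\ p_A\le w_1\le1,\ \theta\in\Theta\},
\end{equation*}
which does not depend on $z$.

For $F$ smooth near the closure of $w(\Theta)$, define
\begin{equation}
\Lambda(F)=\sum_{J\subset\{1,\dots,m\}}\frac{(-1)^{|J|}}{|J|!}\int\EE_\theta\Big[h\cdot F^{(|J|)}(w(\theta))\big[(\Phi(\XX_j)-w(\theta))_{j\in J}\big]\Big]\pi(d\theta).
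\label{Lambda}
\end{equation}
Here $F^{(l)}$ is the $l$-th differential, viewed as an $l$-linear form. The value $\Lambda(F)$ depends only on the derivatives of $F$ of order at most $m$ at the points $w(\theta)$.

\paragraph{Step 2: $\Lambda$ is small on exponentials.}
Let $\xi\in\RR^{d'}$ have $\ell^1$ norm $|\xi|_1=1$. For complex $|\zeta|<1$, let $\Psi(\zeta)$ be the value of $\Lambda$ at $F(w)=1/(1+\zeta\langle\xi,w\rangle)$. With $\varphi=\zeta\langle\xi,\Phi\rangle$, the term of index $J$ in~\eqref{Lambda} multiplies $h$ by
\begin{equation*}
(1+\EE_\theta\varphi)^{-|J|-1}\prod_{j\in J}(\varphi(\XX_j)-\EE_\theta\varphi).
\end{equation*}
Summing over $J$ gives
\begin{equation*}
\Psi(\zeta)=\int\frac{\EE_\theta\big[h\prod_{j=1}^m(1+\varphi(\XX_j))\big]}{(1+\EE_\theta\varphi)^{m+1}}\,\pi(d\theta).
\end{equation*}
Thus $\Psi$ is holomorphic, and $|\Psi|\le3^{m+1}$ for $|\zeta|\le1/2$. For real $\zeta\in[-\eta,\eta]$ the function $\varphi$ is a perturbation, and by~\eqref{perturbed}
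\begin{equation*}
|\Psi(\zeta)|=|(\pi_\varphi P_\varphi-\pi_\varphi)(g)|\int\frac{\pi(d\theta)}{1+\EE_\theta\varphi}\le3\epsilon .
\end{equation*}

We apply the two-constants theorem~\cite[Section~4.3]{Rans95} in the disc $|\zeta|<1/2$ slit along $[-\eta,\eta]$. It gives $|\Psi(\zeta)|\le(3\epsilon)^{\omega(\zeta)}(3^{m+1})^{1-\omega(\zeta)}$, where $\omega$ is the harmonic measure of the slit. On $|\zeta|\le1/4$ we have $\omega\ge\omega_0$ for some $\omega_0\in(0,1]$ that depends only on $\eta$. By Cauchy's estimate for the Taylor coefficients of $\Psi$,
\begin{equation*}
|\Lambda(\langle\xi,\cdot\rangle^l)|\le3^{m+1}4^l\epsilon^{\omega_0},\qquad l\ge0 .
\end{equation*}
Homogeneity and the exponential series now give, for every $\xi\in\RR^{d'}$,
\begin{equation}
|\Lambda(e^{i\langle\xi,\cdot\rangle})|\le3^{m+1}\epsilon^{\omega_0}e^{4|\xi|_1}.
\label{low}
\end{equation}
For $|\xi|_1\ge N\ge1$, definition~\eqref{Lambda} also gives
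\begin{equation}
|\Lambda(e^{i\langle\xi,\cdot\rangle})|\le\sum_{l=0}^m\binom ml\frac{(2|\xi|_1)^l}{l!}\le2^me^{2N}\Big(\frac{|\xi|_1}N\Big)^m .
\label{high}
\end{equation}

\paragraph{Step 3: $\Lambda$ is small on holomorphic functions.}
Fix $\varrho\in(0,1]$, and let $E_\varrho$ be the open complex $\varrho$-neighbourhood of $E$. We claim that there are $\kappa\in(0,1]$ and $C$, depending also on $\varrho$, such that
\begin{equation}
|\Lambda(F)|\le C^m\epsilon^\kappa\sup_{E_\varrho}|F|
\label{holo}
\end{equation}
for all $F$ holomorphic on $E_\varrho$. We use the standard cut-off functions for analytic functions~\cite[Sections~1.4 and~8.4]{Horm90}.

Assume $|F|\le1$, and let $N\ge2(m+d'+1)$ be an integer. Convolve the indicator of the real $\varrho/4$-neighbourhood of $E$ with $N$ copies of a fixed mollifier, rescaled to radius $\varrho/(8N)$. The result $\chi_N$ equals one near $E$ and is supported within $\varrho/2$ of $E$. Putting each derivative on a different mollifier shows that $|\partial_j^l\chi_N|\le(CN)^l$ for $l\le N$. By Cauchy's estimates, the derivatives of $F$ obey the same bound on this support. Hence $|\partial_j^N(\chi_NF)|\le(CN)^N$ for each $j$, and
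\begin{equation*}
\chi_NF=\int\widehat F_N(\xi)e^{i\langle\xi,\cdot\rangle}d\xi,\qquad|\widehat F_N(\xi)|\le C\min\{1,(CN/|\xi|_1)^N\}.
\end{equation*}

Apply $\Lambda$ under the integral, and split the integral at $|\xi|_1=SN$, where $S\ge1$. By~\eqref{high}, the outer part is at most
\begin{equation*}
C^NN^{d'}\int_{|x|_1>S}|x|_1^{m-N}dx\le C_1^NS^{-N/2},
\end{equation*}
with $C_1\ge1$ independent of $S$. Take $S=(eC_1)^2$. By~\eqref{low}, the inner part is then at most $C_2^N\epsilon^{\omega_0}$ for some $C_2\ge1$. So
\begin{equation*}
|\Lambda(F)|\le e^{-N}+C_2^N\epsilon^{\omega_0}.
\end{equation*}
The choice $\kappa=\omega_0/(1+\log C_2)$ and $N=2(m+d'+1)+\lceil\kappa\log(1/\epsilon)\rceil$ proves~\eqref{holo}.

\paragraph{Step 4: $\Lambda$ is small on $\log(w_0/q)$.}
This function is singular on $E$. We replace it by a holomorphic function with the same derivatives up to order $m$ at the points $w(\theta)$.

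The map $\vartheta(w)=M^{-1}(Rw'/w_1)$ is real-analytic near $E$, and $\vartheta(w(\theta))=\theta$. Fix $\varrho$, independent of $z$, so small that $\vartheta$ has a bounded holomorphic extension to $E_\varrho$, with $|{\rm Im}\,\vartheta|\le1/(R+\sqrt d)$ and ${\rm Re}\,w_1\ge p_A/2$ there. Put
\begin{equation*}
Z_B(\vartheta)=q^{-1}\int_Be^{\langle\vartheta,t-z\rangle}d\mu .
\end{equation*}
The integrands of $Z_A(\vartheta)$ and $Z_B(\vartheta)$ have modulus in $[c,C]$ and argument in $[-1,1]$. So the principal logarithms of $Z_A(\vartheta)$, $Z_B(\vartheta)$ and $w_1$ are holomorphic and bounded by $C$ on $E_\varrho$. Define
\begin{equation*}
\Gamma(w)=\langle z,\vartheta\rangle+\log Z_B(\vartheta)-\log Z_A(\vartheta)+\log w_1 .
\end{equation*}
Then $|\Gamma|\le C(1+|z|)$ on $E_\varrho$. Since $w_1(\theta)=Z_A(\theta)/Z(\theta)$, we have
\begin{equation}
w_0(\theta)=q\,e^{\Gamma(w(\theta))},\qquad|\log(w_0(\theta)/q)-\ell_z(\theta)|\le C .
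\label{graph}
\end{equation}

Let
\begin{equation*}
F=\Gamma+\sum_{l=1}^m\frac{(-1)^{l-1}}l\Big(\frac{w_0e^{-\Gamma}}q-1\Big)^l .
\end{equation*}
By~\eqref{graph} and the Taylor expansion of the logarithm, $F-\log(w_0/q)$ vanishes to order $m+1$ at every $w(\theta)$. Also $|F|\le(Ce^{C|z|}/q)^m$ on $E_\varrho$. The exponential moment of $t$ gives $q\le Ce^{-c|z|}$, so this is at most $(Cq^{-C})^m$. By~\eqref{holo},
\begin{equation}
|\Lambda(\log(w_0/q))|=|\Lambda(F)|\le\epsilon^\kappa(Cq^{-C})^m .
\label{logsmall}
\end{equation}

\paragraph{Step 5: direct evaluation.}
Put $Y_j=\1_B(\XX_j)/\PP_\theta(B)-1$. For the function $\log(w_0/q)$, the terms with $J\ne\emptyset$ in~\eqref{Lambda} multiply $h$ by
\begin{equation*}
-\sum_{J\ne\emptyset}\frac1{|J|}\prod_{j\in J}Y_j=-\int_0^1\Big(\prod_{j=1}^m(1+xY_j)-1\Big)\frac{dx}x .
\end{equation*}
Now $1+xY_j$ is the density of the mixture $(1-x)\PP_\theta+x\PP_\theta(\cdot|B)$ with respect to $\PP_\theta$. Let $h_x(\theta)$ be the mean of $h$ over $m$ independent draws from this mixture. Then
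\begin{equation*}
\Lambda(\log(w_0/q))=\int\log(w_0(\theta)/q)\,\EE_\theta h\,d\pi-\int\!\!\int_0^1\frac{h_x(\theta)-h_0(\theta)}x\,dx\,d\pi .
\end{equation*}
With probability $(1-x)^m$, all the draws come from the first component. Hence $|h_x-h_0|\le1-(1-x)^m$, and the last term is at most
\begin{equation*}
\int_0^1\frac{1-(1-x)^m}x\,dx=H_m
\end{equation*}
in absolute value. Combining this with~\eqref{graph} and~\eqref{logsmall}, and taking the supremum over $g$, proves~\eqref{keyineq}. \qed

\subsection*{Proof of Theorem~\ref{lower}}

(i) Since $Q(p)\uparrow Q(0)$ as $p\downarrow0$, we may assume $\epsilon>0$. Comparing both $\pi_\varphi P_\varphi$ and $\pi_\varphi$ with $P_\varphi^{j+1}(\theta,\cdot)$ for large $j$ gives $\|\pi_\varphi P_\varphi-\pi_\varphi\|\le2\epsilon$. So Proposition~\ref{key} applies.

Consider any $p\in(0,1)$ with $L=Q(p)>0$. By the definition of $Q$ and Markov's inequality,
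\begin{equation}
p\le\mu(|t|\ge L)\le C/L .
\label{quantile}
\end{equation}
The bound $q_z\le Ce^{-c|z|}$ gives $\sum_z\sqrt{q_z}\le C$. The cubes $z+[0,1)^d$ that contain a point of norm at least $L$ have total mass at least $p$. One of them therefore has $q_z\ge cp^2$, and it satisfies $|z|\ge L-\sqrt d$. For this $z$, the last term of~\eqref{keyineq} is at most $\epsilon^\kappa(C_3p^{-C_3})^m$, with $C_3$ independent of $p$.

Now take $p=\epsilon^{\kappa'/m}$ with $\kappa'=\kappa/(C_3+1)$, so that this term is at most $(C_3p)^m$. If $L$ is below a large constant, the claim follows from $\tau\ge1$. Otherwise $C_3p\le1$ by~\eqref{quantile}, and $|z|\ge L/2$. Let
\begin{equation*}
\nu=z/|z|,\qquad\sigma=(\ell_\nu-\pi(\ell_\nu))\,\pi .
\end{equation*}
Divide~\eqref{keyineq} by $|z|$. Since $\|\pi P_0-\pi\|\le2\epsilon\le2p\le C/L$, we obtain
\begin{equation*}
\|\sigma P_0-\sigma\|\le CH_m/L .
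\end{equation*}
The measure $\sigma$ has total mass zero. As $\pi$ has a density, $\|\sigma\|\ge c$ uniformly over unit vectors $\nu$. If $\tau=\tau(P_0)$ is finite, then
\begin{equation*}
\|\sigma\|/2\le\|\sigma P_0^\tau-\sigma\|\le C\tau H_m/L .
\end{equation*}
This proves (i), because $H_m\le C\log(m+1)$ and $Q$ is non-increasing.

(ii) Take a sequence of points $z$ with $q_z>0$, $|z|\to\infty$ and $z/|z|\to\nu$. Apply~\eqref{keyineq} with $\epsilon=0$ and divide by $|z|$. In the limit, $(\ell_\nu\pi)P_0=\ell_\nu\pi$. For the stationary chain this gives $\EE[\ell_\nu(\theta_j)\ell_\nu(\theta_{j+1})]=\pi(\ell_\nu^2)$. Hence $\EE[(\ell_\nu(\theta_{j+1})-\ell_\nu(\theta_j))^2]=0$. \qed

\subsection*{Proof of Proposition~\ref{exact}}

We have $0\le\hat s\le1$, with $\hat s=1$ at $u=0$, and
\begin{equation}
\hat s_++\hat s_-=-\partial_u\hat s .
\label{du}
\end{equation}
For $k=1$ this is immediate. For $k\ge2$, symmetrising in $(j,j')$ shows that both sides equal the average of $T_j\rho_j\prod_{l\ne j,j'}g_l$ over ordered pairs. Therefore $\int_0^\delta(\hat s_++\hat s_-)\,du\le1$. Moreover
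\begin{equation}
\int_0^\delta(\partial_\theta G-\partial_uG+(y+1)G)\,du\le\tfrac12+1+\tfrac12=2,
\label{weights}
\end{equation}
and each of the three terms is non-negative. So $\hat U,\hat D\ge0$ and $\int_0^\delta\hat U\,du+\hat D\le3$.

It suffices to prove invariance with the other coordinates fixed. Along the chosen coordinate, $\pi_\varphi/v$ has a density proportional to $f(\theta)=e^{y\theta}/Z_L(\theta)$, where $Z_L$ is the normalising constant of the perturbed and truncated model. Let $T$ be the value of $t_i$ under this model. We denote expectations by removing hats.

For $k\ge2$ we have $s=\bar g^{\,k-1}$, where $\bar g=\EE g_1$. Differentiating an expectation in $\theta$ gives the covariance with $T$, so
\begin{equation*}
\partial_\theta s=-\bar g^{\,k-2}\,{\rm Cov}(T,e^{uT}),\qquad s_-=s\,\EE T+\bar g^{\,k-2}\,{\rm Cov}(T,e^{uT}).
\end{equation*}
For $k=1$ we have $\partial_\theta s=0$ and $s_-=s\,\EE T$. Since $f'=(y-\EE T)f$, in both cases
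\begin{equation}
\partial_\theta(fs)=f\,(ys-s_-).
\label{dtheta}
\end{equation}
Put $F(\theta,u)=fGs$ and $J(\theta)=\int_0^\delta F(\theta,u)\,du$. From~\eqref{du} and~\eqref{dtheta},
\begin{equation*}
fU=(\partial_\theta-\partial_u)F,\qquad fD=-V\,(J/V)' .
\end{equation*}

Start from the measure $3f(\theta)\,d\theta$ and fix a level $x\in(a,b]$. The function $F$ vanishes at $\theta=a$ and at $u=\delta$. So the mass that crosses $x$ upwards is
\begin{equation*}
\int_x^{x+\delta}\int_{\max(a,\psi-\delta)}^x\frac d{d\theta}F(\theta,\psi-\theta)\,d\theta\,d\psi=\int_x^{x+\delta}F(x,\psi-x)\,d\psi=J(x).
\end{equation*}
In particular, a mass $J(b)$ overshoots and falls from $b$. The mass that crosses $x$ downwards is then
\begin{equation*}
J(b)\frac{V(x)}{V(b)}+\int_x^bf(\theta)D(\theta)\frac{V(x)}{V(\theta)}\,d\theta=J(x).
\end{equation*}
The two amounts agree, so the mass of $[a,x]$ is unchanged for every $x$. \qed

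\subsection*{Proof of Theorem~\ref{upper}}

Since $Z$ is finite near $\Theta$, there are constants $u_0>0$ and $C_4\ge1$ such that, for all $\theta\in\Theta$, all perturbations and all events $B$,
\begin{equation}
\EE^\varphi_\theta\big[|t|e^{u_0|t|}\big]\le C,\qquad\PP^\varphi_\theta(B)\le C_4\,\mu(B)^{1/C_4}.
\label{moments}
\end{equation}
The second bound is H\"older's inequality. We will choose a small constant $\delta_0\le u_0$, and then a small constant $p_0\le1/4$. Set
\begin{equation*}
p=p_0\,\epsilon^{2/m},\qquad L=\max\big\{1/\delta_0,\ Q\big((p/C_4)^{C_4}\big)\big\}.
\end{equation*}
Then $1-v\le p\le1/4$ on $\Theta$.

\paragraph{Step 1: the one-step error.}
Let $\widetilde P$ be the kernel of Proposition~\ref{exact}. Given $N$, the retained patterns are independent draws from the truncated model. Hence $P_\varphi=I+\omega\,(\widetilde P-I)$, where
\begin{equation*}
\omega(\theta)=\sum_{N=k}^m\binom mNv^N(1-v)^{m-N}\frac{m+1}{2(N+1)}=\frac{1-\alpha(\theta)}{2v(\theta)} .
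\end{equation*}
Here $\alpha$ is the probability that a binomial variable with parameters $(m+1,v)$ is at most $k$. That event requires at least $(m+1)/2$ failures, so $\alpha\le(4(1-v))^{(m+1)/2}$. Since $\widetilde P$ preserves $\pi_\varphi/v$,
\begin{equation}
\|\pi_\varphi P_\varphi-\pi_\varphi\|=\Big\|\Big(\frac{\alpha}{2v}\,\pi_\varphi\Big)(\widetilde P-I)\Big\|\le(4p)^{(m+1)/2}.
\label{defect}
\end{equation}

\paragraph{Step 2: two properties of a coordinate update.}
The constants in this step do not depend on $\delta_0$ or $p_0$. Let $P_i(\theta,\cdot)$ be the law of the $i$-th coordinate after one iteration from $\theta\in\Theta$, given that coordinate $i$ is chosen. We claim that, for small $\delta_0$:
\begin{enumerate}
\item[(a)] $\|P_i(\theta,\cdot)-P_i(\theta',\cdot)\|\le C\delta$ whenever $\theta_i=\theta_i'$;
\item[(b)] $P_i(\theta,d\psi)\ge c\,d\psi$ on $I_i=[a_i,a_i+\delta/2]$, for every $\theta\in\Theta$.
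\end{enumerate}

By~\eqref{delta} we have $1/L\le2\delta$, so Markov's inequality gives $|\omega-1/2|\le C(1-v)\le C\delta$. As $v\ge3/4$, the first bound in~\eqref{moments} also holds for the truncated model. For $k\ge2$, Bernoulli's inequality and~\eqref{du} give
\begin{equation*}
0\le1-s\le\EE e^{uT}-1\le C\delta,\qquad\int_0^\delta(s_++s_-)\,du\le C\delta .
\end{equation*}
For $k=1$ we have $s=e^{-Lu}\ge1/2$ and
\begin{equation*}
\int_0^\delta|s_+-Le^{-Lu}|\,du=\int_0^\delta s_-\,du\le C\delta .
\end{equation*}
Replace $\omega$ by $1/2$. Replace $(s,s_+,s_-)$ by $(1,0,0)$ if $k\ge2$, and by $(e^{-Lu},Le^{-Lu},0)$ if $k=1$. The resulting law depends only on $\theta_i$. By~\eqref{weights} and $G\le1$, it is within $C\delta$ of $P_i(\theta,\cdot)$. This proves (a).

For small $\delta_0$ we have $\omega\ge1/4$ and $s\ge1/2$. Let $\psi\in I_i$. If $\psi>\theta_i$, then
\begin{equation*}
U(\psi-\theta_i)\ge s\,\partial_\theta G\ge\frac1{4\delta}\ge\frac14 .
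\end{equation*}
If $\psi<\theta_i$, then $D\ge\chi(\theta_i)\delta/4$ and $V'(\psi)\ge e^{(y+1)\psi}/\delta$, so
\begin{equation*}
D\,\frac{V'(\psi)}{V(\theta_i)}\ge\frac14e^{-(y+1)(b_i-a_i)}.
\end{equation*}
Multiplying these two densities by $\omega/3$ proves (b).

\paragraph{Step 3: the mixing time.}
Couple two copies of the chain, using the same coordinate $i$ in both. By (b), we may toss an independent coin with success probability $c\delta\le1/2$ and, on success, send both coordinates to the same uniform point of $I_i$. Call this a reset. Otherwise we couple the two residual laws maximally. By (a), if the chosen coordinates agree, they separate with conditional probability at most $2C\delta$. Fix $\delta_0$ so that this is at most $1/2$.

Run $d$ blocks of $\lceil1/\delta\rceil$ iterations. The probability that coordinate $i$ is reset during block $i$, for every $i$, is at least $(1-e^{-c/d})^d$. Given all the coordinate choices and coins, no separation occurs with probability at least $(1-2C\delta)^{d\lceil1/\delta\rceil}\ge c$. On these two events the copies have met by the end of the last block. Repeating a bounded number of times gives
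\begin{equation}
\tau(P_\varphi)\le\frac C\delta\le C\Big(1+\frac L{\log(m+1)}\Big).
\label{mix}
\end{equation}

\paragraph{Step 4: the bias.}
By~\eqref{mix}, the chain converges from every state to a unique invariant law $\tilde\pi$. With $\tau=\tau(P_\varphi)$,
\begin{equation*}
\|\pi_\varphi-\tilde\pi\|\le\tau\|\pi_\varphi P_\varphi-\pi_\varphi\|+\tfrac12\|\pi_\varphi-\tilde\pi\| .
\end{equation*}
If $\epsilon=0$ and $t$ is bounded, then $L$ is finite and~\eqref{defect} gives $\tilde\pi=\pi_\varphi$. If $\epsilon>0$, the exponential moment gives $\tau\le CL\le C\log(2/p)$, with $C$ independent of $p_0$. Therefore
\begin{equation*}
\|\pi_\varphi-\tilde\pi\|\le C\sqrt p\,\log(2/p)\,(4p)^{m/2}\le\epsilon
\end{equation*}
once $p_0$ is small enough.

Finally, $Q(xx')\le Q(x^2)+Q(x'^2)$ for $x,x'\in[0,1]$, because $xx'\ge\min(x^2,x'^2)$. Hence $L\le C+Q(\epsilon^{4C_4/m})$, and~\eqref{mix} is the stated bound. \qed

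\end{document}
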